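\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{code}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\e{\varepsilon}
\def\Id{\mathrm{Id}}

\title{\bf Strict localization of invariant subspaces\\ without a separating circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cone method of Struski and Tabor locates invariant subspaces of a matrix whose spectrum is divided by a circle. We remove the circle: it is enough that each of finitely many pieces of the contracting cone satisfies the domination condition for its own rational function of the matrix. We also extend Stewart's invariant subspace theorem from two diagonal blocks to any number, under a pairwise separation condition. As a consequence, whenever the Gershgorin discs of a complex matrix form two disjoint groups, in any position, the two spectral subspaces are graphs over the coordinate subspaces, with an explicit slope bound $\theta<1$ in the maximum norm. For any number of disjoint groups, the matrix is block diagonalized with condition number at most $(1+\theta)/(1-\theta)$ in that norm. The slope bound is optimal for prescribed enclosing discs, and the condition number bound is optimal in terms of $\theta$. Separation of Brualdi's smaller inclusion set does not suffice.

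\bigskip
\noindent{\bf Key words and phrases:} invariant subspaces, cone condition, Gershgorin discs, block diagonalization, interval arithmetic.\\
{\bf 2020 Mathematics Subject Classification:} 65F15, 15A42.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Computed spectral data can enter a rigorous argument only together with guaranteed error bounds. For eigenvalues the basic tool is Gershgorin's theorem \cite{G}. A group of discs disjoint from the remaining ones contains as many eigenvalues as it has discs, whatever its shape. The theorem does not say where the corresponding invariant subspace lies.

Struski and Tabor \cite{ST} approached this problem through the cone conditions of hyperbolic dynamics (see \cite{N}). Their main result \cite[Theorem 4.1, Corollary 4.1]{ST} says that the spectrum of a \emph{dominating} operator is divided by a circle, and that the two spectral subspaces lie in two prescribed cones. With Zgliczy\'nski they developed the method further, and showed that it applies whenever a single Gershgorin disc is isolated \cite[Theorems 3.3 and 5.2]{STZ}. Isolated discs had been studied earlier by Wilkinson \cite{W}, Varga \cite{V1}, and Medley and Varga \cite{MV}. The circle is essential to this method, so two interlaced groups of discs are outside its scope.

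Other tools have different restrictions. Stewart's theorem \cite{S} allows any geometry, but compares the separation of two diagonal blocks with the norms of the entire off-diagonal blocks. The theory of Riccati equations associated with $M$-matrices \cite{Guo,LX,DLL} uses the individual rows, but needs a separating line. For distinct diagonal entries, eigenvector matrices have been controlled when the product of the spectral norms of the perturbation and of the matrix of inverse gaps is below $3-2\sqrt2$ \cite{KKSZ}, and when the radii are bounded and the gaps grow quadratically with the dimension \cite{H}. Verification methods such as \cite{R} handle clusters through a fixed point test, whose success is checked during the computation.

We show that no geometric restriction is needed. Let $A=[a_{kl}]$ be a complex $m\times m$ matrix, and let $D_k=\{z:|z-c_k|\le r_k\}$ be discs containing its Gershgorin discs, that is,
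\begin{equation}\label{discs}
|a_{kk}-c_k|+\sum_{l\ne k}|a_{kl}|\le r_k .
\end{equation}
Suppose that $\{1,\dots,m\}$ is divided into two sets $I,J$ with $D_i\cap D_j=\emptyset$ for $i\in I$, $j\in J$. We prove that the spectral subspace belonging to $\bigcup_{i\in I}D_i$ is the graph of a matrix $X\colon\C^I\to\C^J$ with
\begin{equation}\label{intro}
\sum_{i\in I}\big(|c_i-c_j|-r_i\big)\,|X_{ji}|\le r_j\qquad(j\in J).
\end{equation}
In particular $\|X\|_\infty<1$, so the subspace lies in the cone $\max_J|x_j|\le\max_I|x_i|$. For every such system of discs and every $j$, equality in \eqref{intro} is attained by a matrix satisfying \eqref{discs}. We have not found this statement in the literature for general groups of discs.

The paper is arranged as follows. The next subsection turns the result into an algorithm. Section 2 introduces piecewise domination, and Section 3 contains the norm estimates. Section 4 has the main results. Theorem \ref{main} extends the main theorem of \cite{ST} to regions of arbitrary shape. Theorem \ref{block} gives \eqref{intro} for block matrices and contains Stewart's criterion in operator norms. Theorem \ref{many} bounds spectral projections and block diagonalizations independently of the dimension, and Proposition \ref{sharp} proves optimality. Section 5 gives examples, including one which shows that Brualdi's set cannot replace the discs. All spaces are finite-dimensional.

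\subsection{Basic Algorithm}

Let $P=[\tilde x_1,\dots,\tilde x_m]$ be an invertible matrix, for instance of approximate eigenvectors or Schur vectors of $A$. Let $I$ index the part of the spectrum that we want to enclose, and let $J$ be its complement. Both sets are assumed nonempty.

\begin{code}\label{alg}
\leavevmode
\begin{enumerate}
\item Enclose $H=P^{-1}AP$ in an interval matrix, and choose $c_k$ close to $h_{kk}$.
\item For each $k$ find upper bounds $\rho_k$ and $\eta_k$ for the sums of $|h_{kl}-c_k\delta_{kl}|$ over the indices $l$ in the group of $k$ and in the other group, respectively.
\item For $i\in I$, $j\in J$ put $g_{ji}=|c_i-c_j|-\rho_i-\rho_j$, check that $g_{ji}>2\sqrt{\eta_i\eta_j}$, and compute
\begin{equation}\label{roots}
t^-_{ji}=\frac{2\eta_j}{g_{ji}+\sqrt{g_{ji}^2-4\eta_i\eta_j}},\qquad
t^+_{ji}=\frac{g_{ji}+\sqrt{g_{ji}^2-4\eta_i\eta_j}}{2\eta_i}\in(0,\infty].
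\end{equation}
\item Put $\e=\max t^-_{ji}$ and check that $\e<\min t^+_{ji}$.
\end{enumerate}
If the checks succeed, the union of the discs $|z-c_i|\le\rho_i+\e\eta_i$, $i\in I$, contains exactly $|I|$ eigenvalues of $A$, counted with multiplicity. Their spectral subspace has a basis
\[
x_i=\tilde x_i+\sum_{j\in J}X_{ji}\tilde x_j\quad(i\in I),\qquad\text{where}\quad\sum_{i\in I}|X_{ji}|\le\e\quad(j\in J).
\]
\end{code}

\begin{remark}
Steps 2--4 take $O(m^2)$ operations. The chosen eigenvalues may be multiple or defective, and may be interlaced with the others.
\end{remark}

\section{Cones and Piecewise Dominating Maps}

In \cite{ST} a space carries two seminorms. We allow finitely many, which cuts the cones into pieces.

\begin{definition}
A \emph{multicone-space} is a finite-dimensional space $E$ over $\K\in\{\R,\C\}$ with a finite family of seminorms $(p_k)_{k\in K}$ such that $\|x\|=\max_kp_k(x)$ is a norm. For nonempty $S\subset K$ we put
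\[
p_S=\max_{k\in S}p_k,\qquad C_S=\{x\in E:\ p_S(x)=\|x\|\},\qquad C_k=C_{\{k\}}.
\]
\end{definition}

From now on $K=I\cup J$ is a partition into nonempty sets. Then $E=C_I\cup C_J$ and $C_J=\bigcup_{j\in J}C_j$. We think of $C_I$ as the expanding cone and of $C_J$ as the contracting one.

\begin{definition}\label{dom}
An operator $A$ on $E$ is \emph{$(I,J)$-dominating} if for each $j\in J$ there are coprime polynomials $N_j,M_j\in\K[z]$ and numbers $0\le a_j<b_j<\infty$ such that, for all $x\in E$,
\begin{align}
N_j(A)x\in C_j&\implies\|N_j(A)x\|\le a_j\|M_j(A)x\|,\label{D1}\\
M_j(A)x\in C_I&\implies\|N_j(A)x\|\ge b_j\|M_j(A)x\|.\label{D2}
\end{align}
With these data we associate the sets
\[
\Sigma=\bigcup_{j\in J}\{z\in\C:|N_j(z)|\le a_j|M_j(z)|\},\qquad
\Omega=\bigcap_{j\in J}\{z\in\C:|N_j(z)|\ge b_j|M_j(z)|\}.
\]
\end{definition}

The sets $\Sigma$ and $\Omega$ are disjoint, since $N_j$ and $M_j$ have no common zero.

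\begin{observation}\label{old}
Let $p_1$ be the contracting seminorm of \cite{ST}, and let $p_2$ be $r$ times the expanding one. An operator is $r$-dominating in the sense of \cite{ST} exactly when, for some $0<a<b<\infty$,
\[
Ax\in C_1\implies\|Ax\|\le a\|x\|,\qquad x\in C_2\implies\|Ax\|\ge b\|x\|.
\]
Such an operator is $(\{2\},\{1\})$-dominating with $(N,M)=(z,1)$ and constants $a<b$. It is also $(\{1\},\{2\})$-dominating with $(N,M)=(1,z)$ and constants $1/b<1/a$.
\end{observation}

In general no single one of the maps $M_j(A)N_j(A)^{-1}$ need preserve $C_J$. However, each of them sends its own piece back into $C_J$.

\begin{lemma}\label{step}
Let $A$ be $(I,J)$-dominating, let $j\in J$, and suppose that $N_j(A)y\in C_j\setminus\{0\}$. Then $M_j(A)y\in C_J\setminus\{0\}$.
\end{lemma}
\begin{proof}
By \eqref{D1} we have $0<\|N_j(A)y\|\le a_j\|M_j(A)y\|$. Hence $M_j(A)y\neq0$ and $\|N_j(A)y\|<b_j\|M_j(A)y\|$. By \eqref{D2}, $M_j(A)y\notin C_I$, so it lies in $C_J$.
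\end{proof}

The argument of \cite{ST} iterates one operator. In the next proof the operator is chosen anew at every step, according to the position of the current vector.

\begin{proposition}\label{key}
Let $A$ be $(I,J)$-dominating, and let $V$ be an invariant subspace with $\sigma(A|_V)\cap\Sigma=\emptyset$. Then $V\cap C_J=\{0\}$. Moreover, the operators $T_j=M_j(A|_V)N_j(A|_V)^{-1}$ are well defined and satisfy $\|T_j\|\le1/b_j$.
\end{proposition}
\begin{proof}
On $\sigma(A|_V)$ we have $|N_j|>a_j|M_j|$. Thus $N_j(A|_V)$ is invertible, and $a_jT_j$ has spectral radius less than one. Choose $L\geq 1$ and $0<\gamma<1$ such that $\|(a_jT_j)^n\|\le L\gamma^n$ for all $j\in J$ and $n\ge0$.

Suppose that $x_0\in V\cap C_J$ is nonzero. Given a nonzero $x_n\in V\cap C_J$, pick $j_n\in J$ with $x_n\in C_{j_n}$ and put $x_{n+1}=T_{j_n}x_n$. Apply Lemma \ref{step} and \eqref{D1} to $y=N_{j_n}(A|_V)^{-1}x_n$. They show that $x_{n+1}$ is a nonzero element of $V\cap C_J$ and that $\|x_n\|\le a_{j_n}\|x_{n+1}\|$. The operators $T_j$ commute, so we can collect equal factors and obtain
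\[
\|x_0\|\le\big\|(a_{j_{n-1}}T_{j_{n-1}})\cdots(a_{j_0}T_{j_0})x_0\big\|\le L^{|J|}\gamma^n\|x_0\|.
\]
This is false for large $n$. Hence $V\cap C_J=\{0\}$, and so $V\subset C_I$.

For $x\in V$ we now have $T_jx\in C_I$. Condition \eqref{D2}, applied to $N_j(A|_V)^{-1}x$, gives $\|x\|\ge b_j\|T_jx\|$.
\end{proof}

\section{Operator Norms}

This section provides computable estimates. From here on $\K=\C$, except in Theorem \ref{main} and the remarks following it. We begin with polynomials of degree one.

\begin{theorem}\label{rates}
Suppose that $c_k\in\C$ and $r_k\ge0$ satisfy
\begin{equation}\label{semi}
p_k\big((A-c_k)x\big)\le r_k\|x\|\qquad(x\in E,\ k\in K),
\end{equation}
and that $|c_i-c_j|>r_i+r_j$ for $i\in I$, $j\in J$. Then $A$ is $(I,J)$-dominating with
\[
N_j=z-c_j,\qquad M_j=1,\qquad a_j=r_j,\qquad b_j=\min_{i\in I}\big(|c_i-c_j|-r_i\big).
\]
\end{theorem}
\begin{proof}
We have $a_j<b_j$ by assumption, and \eqref{D1} follows from \eqref{semi}. If $x\in C_i$ with $i\in I$, then
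\[
\|(A-c_j)x\|\ge|c_i-c_j|\,p_i(x)-p_i\big((A-c_i)x\big)\ge\big(|c_i-c_j|-r_i\big)\|x\|,
\]
which gives \eqref{D2}.
\end{proof}

For $E=\C^m$ and $p_k(x)=|x_k|$, condition \eqref{semi} is the same as \eqref{discs}.

In a product space we can replace the numbers $c_k$ by arbitrary operators. Let $E=E_1\times\dots\times E_m$ be a product of nonzero normed spaces, with $K=\{1,\dots,m\}$ and $p_k(x)=\|x_k\|$. For $S\subset K$ let $E_S$ be the subspace of vectors supported in $S$. Write
\begin{equation}\label{blocks}
A=\Lambda+B,\qquad\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m),\qquad\sum_{l=1}^m\|B_{kl}\|\le r_k,
\end{equation}
where all norms are operator norms. The diagonal blocks of $B$ need not vanish. We use Stewart's separation \cite{S} and the sets of Feingold and Varga \cite{FV}:
\begin{align*}
s_{kl}&=\min\{\|\Lambda_kY-Y\Lambda_l\|:\ Y\colon E_l\to E_k\text{ linear},\ \|Y\|=1\},\\
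G_k(r)&=\{z\in\C:\ \|(\Lambda_k-z)u\|\le r\text{ for some unit vector }u\in E_k\}.
\end{align*}
The sets $G_k(r)$ are compact. We put $G_k=G_k(r_k)$ and $G_S=\bigcup_{k\in S}G_k$. If $\Lambda_k=c_k\Id$ for all $k$, then $s_{kl}=|c_k-c_l|$ and $G_k=D_k$.

\begin{lemma}\label{sets}
We have $\sigma(A)\subset G_K$. If $s_{kl}>r_k+r_l$, then $G_k\cap G_l=\emptyset$.
\end{lemma}
\begin{proof}
If $Ax=\lambda x$ and $\|x_k\|=\|x\|=1$, then $\|(\Lambda_k-\lambda)x_k\|\le r_k$. This is the inclusion of \cite{FV}.

Let $z\in G_k\cap G_l$, and take a unit vector $u$ with $\|(\Lambda_k-z)u\|\le r_k$. An operator $T$ on $E_l$ and its dual have the same minimum on the unit sphere, namely $\|T^{-1}\|^{-1}$, or $0$ if $T$ is singular. So there is a unit functional $f$ with $\|f\circ(\Lambda_l-z)\|\le r_l$. The operator $Y=f(\cdot)u$ has norm one, and
\[
s_{kl}\le\|(\Lambda_k-z)Y-Y(\Lambda_l-z)\|\le r_k+r_l.\qedhere
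\]
\end{proof}

For $X=[X_{ji}]\colon E_I\to E_J$ put $\nu(X)=\max_{j\in J}\sum_{i\in I}\|X_{ji}\|$, so that $\|X\|\le\nu(X)$. The \emph{graph} of $X$ is the subspace $\{y+Xy:y\in E_I\}$.

\begin{lemma}\label{apriori}
If the graph of $X$ is invariant under $A$ and $\nu(X)\le1$, then
\begin{equation}\label{row}
\sum_{i\in I}(s_{ji}-r_i)\,\|X_{ji}\|\le r_j\qquad(j\in J).
\end{equation}
\end{lemma}
\begin{proof}
Let $Z\colon E_I\to E$ be the map $y\mapsto y+Xy$. Its blocks satisfy $\sum_{i\in I}\|Z_{li}\|\le1$ for every $l\in K$. Invariance means that the $J$-part of $AZ$ equals $X$ times its $I$-part. The $(j,i)$ block of this equation reads
\[
\Lambda_jX_{ji}-X_{ji}\Lambda_i=\sum_{k\in I}\sum_{l\in K}X_{jk}B_{kl}Z_{li}-\sum_{l\in K}B_{jl}Z_{li}.
\]
Take norms and sum over $i\in I$. By \eqref{blocks} this gives
\[
\sum_{i\in I}s_{ji}\|X_{ji}\|\le\sum_{k\in I}r_k\|X_{jk}\|+r_j,
\]
which is \eqref{row}.
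\end{proof}

\section{The Main Results}

For $S\subset\C$ we denote by $V(S)$ the spectral subspace of $A$ belonging to the eigenvalues in $S$. When $\K=\R$ we use this only for sets symmetric about the real axis, such as $\Sigma$ and $\Omega$.

\begin{theorem}\label{main}
Let $A$ be an $(I,J)$-dominating operator on a real or complex multicone-space $E$.
\begin{enumerate}
\item[i)] We have $\sigma(A)\subset\Sigma\cup\Omega$, and hence $E=V(\Sigma)\oplus V(\Omega)$.
\item[ii)] Every nonzero $x\in V(\Omega)$ satisfies $p_J(x)<p_I(x)$.
\item[iii)] If $j\in J$ and $p_j(N_j(A)x)\le R_j\|M_j(A)x\|$ for all $x\in E$, then
\[
p_j(x)\le\frac{R_j}{b_j}\,p_I(x)\qquad\text{for }x\in V(\Omega).
\]
\item[iv)] If $\K=\C$ and $A$ is also $(J,I)$-dominating, then every nonzero $x\in V(\Sigma)$ satisfies $p_I(x)<p_J(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition \ref{key} to $V=V(\C\setminus\Sigma)$. For $\lambda\in\sigma(A|_V)$ the number $M_j(\lambda)/N_j(\lambda)$ belongs to $\sigma(T_j)$, so its modulus is at most $1/b_j$. Thus $\lambda\in\Omega$ and $V=V(\Omega)$, which proves i). Statement ii) is the equality $V\cap C_J=\{0\}$.

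For iii), write $x\in V$ as $N_j(A)y$ with $y\in V$. Then
\[
p_j(x)\le R_j\|T_jx\|\le\frac{R_j}{b_j}\|x\|=\frac{R_j}{b_j}\,p_I(x).
\]

For iv), let $Ax=\lambda x$ with $x\ne0$. If $\lambda\in\Omega$, then $x\in C_I\setminus C_J$ by ii). If $\lambda\in\Sigma$, then $|N_j(\lambda)|\le a_j|M_j(\lambda)|$ for some $j$. Here $M_j(\lambda)\ne0$ by coprimality, so \eqref{D2} rules out $x\in C_I$. Therefore $\lambda\in\Sigma$ exactly when $x\in C_J\setminus C_I$, and $\lambda\in\Omega$ exactly when $x\in C_I\setminus C_J$.

Let $\Sigma',\Omega'$ be the sets associated with the $(J,I)$-domination. By the same reasoning, $\lambda\in\Omega'$ exactly when $x\in C_J\setminus C_I$. Hence $V(\Sigma)=V(\Omega')$, and we apply ii) to the second domination.
\end{proof}

\begin{remark}
Applying i) and ii) to the two dominations of Observation \ref{old} gives \cite[Theorem 4.1]{ST}, over either field.
\end{remark}

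\begin{remark}
The hypothesis is also necessary. Suppose that $E=V\oplus V'$, where $V,V'$ are invariant with disjoint spectra and $V\cap C_J=V'\cap C_I=\{0\}$. Take $M_j=1$, and let $N_j(A)$ be the projection onto $V$ along $V'$. Then \eqref{D1} holds with $a_j=0$, and \eqref{D2} holds with some $b_j>0$ by compactness. The other domination is obtained symmetrically. The practical gain over \cite{ST} is that polynomials of degree one already cover interlaced spectra.
\end{remark}

\begin{corollary}\label{disccor}
Under the assumptions of Theorem \ref{rates} we have $E=V_I\oplus V_J$, where $V_S=V(\bigcup_{k\in S}D_k)$. For $x\in V_I$ and $j\in J$,
\[
p_j(x)\le\theta_j\,p_I(x),\qquad\theta_j=\max_{i\in I}\frac{r_j}{|c_i-c_j|-r_i}<1.
\]
The same holds with $I$ and $J$ interchanged.
\end{corollary}
\begin{proof}
By \eqref{semi}, an eigenvalue with an eigenvector in $C_k$ lies in $D_k$. Since $\Sigma=\bigcup_{j\in J}D_j$, we get $V(\Sigma)=V_J$ and $V(\Omega)=V_I$. Now use Theorem \ref{main} iii) with $R_j=r_j$.
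\end{proof}

Theorem \ref{main} requires no product structure. When there is one, we can dispense with discs and estimate the individual blocks. The proof combines Lemma \ref{apriori} with Gershgorin's continuity argument.

\begin{theorem}\label{block}
Let $A$ be as in \eqref{blocks}, and assume that
\[
s_{ji}>r_i+r_j\qquad\text{for all }i\in I,\ j\in J.
\]
Then $E=V(G_I)\oplus V(G_J)$, and $V(G_I)$ is the graph of an operator $X\colon E_I\to E_J$ satisfying \eqref{row}. In particular,
\begin{equation}\label{nu}
\nu(X)\le\max_{i\in I,\,j\in J}\frac{r_j}{s_{ji}-r_i}<1.
\end{equation}
\end{theorem}
\begin{proof}
The operators $A_t=\Lambda+tB$, $0\le t\le1$, satisfy \eqref{blocks} with the same radii. By Lemma \ref{sets} their spectra lie in the union of the disjoint compact sets $G_I$ and $G_J$. The spectral projection of $A_t$ for $G_I$ is an integral of the resolvent over a fixed cycle, so it is continuous in $t$. Its range $V_t$ therefore varies continuously and has constant dimension. Also $V_0=E_I$, because $\sigma(\Lambda_k)\subset G_k$.

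Let $T$ be the set of $t\in[0,1]$ for which $V_t$ is the graph of an operator $X_t$ with $\nu(X_t)\le1$. It contains $0$. It is closed, since these graphs form a compact subset of the Grassmannian.

For $t\in T$, Lemma \ref{apriori} shows that $X_t$ satisfies \eqref{row}, and hence \eqref{nu}. Every subspace of the same dimension close to $V_t$ is the graph of an operator close to $X_t$. As $\nu(X_t)<1$, the set $T$ is open in $[0,1]$. Thus $1\in T$, and Lemma \ref{apriori} completes the proof.
\end{proof}

For $E_k=\C$ and $\Lambda_k=c_k$ this proves \eqref{intro}. Rescaling the norm, as in \cite{W,ST}, gives a bound in which the coupling between the groups is separated from the coupling inside them.

\begin{corollary}\label{scaled}
Let $\rho_k$ and $\eta_k$ be upper bounds for the sums of $\|B_{kl}\|$ over $l$ in the group of $k$ and in the other group, respectively. Assume that
\[
g_{ji}:=s_{ji}-\rho_i-\rho_j>2\sqrt{\eta_i\eta_j}\qquad(i\in I,\ j\in J),
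\]
and that the numbers \eqref{roots} satisfy $\e:=\max t^-_{ji}<\min t^+_{ji}$. Then the spectral subspace of $A$ for $\bigcup_{i\in I}G_i(\rho_i+\e\eta_i)$ is the graph of an operator $X\colon E_I\to E_J$ with $\nu(X)\le\e$.
\end{corollary}
\begin{proof}
Let $\e<t<\min t^+_{ji}$. Then $t\eta_i+\eta_j/t<g_{ji}$ for all pairs. Divide the norm of each $E_j$, $j\in J$, by $t$. The numbers $s_{ji}$ do not change, and \eqref{blocks} holds with $r_i=\rho_i+t\eta_i$ and $r_j=\rho_j+\eta_j/t$.

By Theorem \ref{block}, the spectral subspace for $\bigcup_{i\in I}G_i(\rho_i+t\eta_i)$ is a graph, with $\nu(X)<t$ in the original norms. These subspaces increase with $t$ and have the same dimension, so they coincide. Let $t$ decrease to $\e$.
\end{proof}

For $m=2$ and $\Lambda_k=A_{kk}$ we can take $\rho_k=0$, and the assumption becomes Stewart's condition $s_{21}^2>4\|A_{12}\|\,\|A_{21}\|$. For more blocks, each separation $s_{ji}$ is compared only with the two block rows $i$ and $j$.

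We now treat any number of groups at once.

\begin{theorem}\label{many}
Let $A$ be as in \eqref{blocks}, and let $K=K_1\cup\dots\cup K_n$ be a partition with $n\ge2$. Assume that $s_{kl}>r_k+r_l$ for all ordered pairs $k,l$ from different groups, and let
\[
\theta=\max\frac{r_k}{s_{kl}-r_l}<1,
\]
where the maximum is over these pairs.
\begin{enumerate}
\item[i)] There is an invertible $W$ with $\|W-\Id\|\le\theta$ which maps $V(G_{K_\alpha})$ onto $E_{K_\alpha}$ for every $\alpha$. Thus $WAW^{-1}$ is block diagonal with respect to the partition, and
\[
\|W\|\,\|W^{-1}\|\le\frac{1+\theta}{1-\theta}.
\]
\item[ii)] If $I$ is a union of groups, the spectral projection onto $V(G_I)$ has norm at most $1/(1-\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $\alpha$ apply Theorem \ref{block} with $J=K_\alpha$. It shows that $\bigoplus_{\beta\ne\alpha}V(G_{K_\beta})$ is the graph of an operator $X^\alpha\colon E_{K\setminus K_\alpha}\to E_{K_\alpha}$ with $\|X^\alpha\|\le\theta$. Define $W$ by
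\[
(Wx)_{K_\alpha}=x_{K_\alpha}-X^\alpha x_{K\setminus K_\alpha}\qquad(\alpha=1,\dots,n).
\]
Then $\|W-\Id\|\le\theta$, so $W$ is invertible and $\|W^{-1}\|\le1/(1-\theta)$. If $x\in V(G_{K_\beta})$, then $(Wx)_{K_\alpha}=0$ for every $\alpha\ne\beta$. Hence $W$ maps $V(G_{K_\beta})$ into $E_{K_\beta}$. Both families of subspaces decompose $E$, so these maps are onto. This proves i).

For ii) we may assume that $I$ and $J=K\setminus I$ are nonempty. Write $x=u+v$ with $u\in V(G_I)$ and $v\in V(G_J)$. Theorem \ref{block}, used for both subspaces, gives
\[
\|u\|=p_I(u)\le\|x\|+p_I(v)\le\|x\|+\theta\|v\|,
\]
and likewise $\|v\|\le\|x\|+\theta\|u\|$. Therefore $\max(\|u\|,\|v\|)\le\|x\|/(1-\theta)$.
\end{proof}

Write $\kappa_p(S)=\|S\|_p\|S^{-1}\|_p$. The Euclidean part of the next statement uses a scaling argument of the kind introduced by Bauer \cite{B}.

\begin{corollary}\label{eig}
Let $m\ge2$, let $A$ satisfy \eqref{discs} with pairwise disjoint discs, and put
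\[
\theta=\max_{k\ne l}\frac{r_k}{|c_k-c_l|-r_l},\qquad\kappa=\frac{1+\theta}{1-\theta}.
\]
Then $A$ has an eigenvector matrix $S$ with $\kappa_\infty(S)\le\kappa$. If $A^T$ also satisfies \eqref{discs} with the same discs, then $A$ has an eigenvector matrix with $\kappa_2(S)\le\kappa$.
\end{corollary}
\begin{proof}
For the first claim take $S=W^{-1}$ from Theorem \ref{many}.

Let $|\cdot|$ denote the entrywise modulus, and put $U=S^{-1}$. The matrix $Q=|S|\,|U|$ is the sum of the moduli of the rank one spectral projections, so it does not depend on the scaling of the eigenvectors. Its row sums are at most $\kappa$. If $A^T$ satisfies \eqref{discs}, the same holds for its column sums.

Rescale the columns of $S$ so that $\sum_k|S_{ki}|=\sum_l|U_{il}|=:w_i$ for every $i$. Then $\sum_i|S_{ki}|w_i\le\kappa$ and $\sum_iw_i|U_{il}|\le\kappa$. The Cauchy--Schwarz inequality gives
\[
\|Sy\|_2^2\le\kappa\sum_{k,i}|S_{ki}|\frac{|y_i|^2}{w_i}=\kappa\|y\|_2^2,\qquad
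\|Uy\|_2^2\le\sum_iw_i\sum_l|U_{il}|\,|y_l|^2\le\kappa\|y\|_2^2.\qedhere
\]
\end{proof}

The maximum norm bounds cannot be improved, even for scalar blocks.

\begin{proposition}\label{sharp}
Let $E_k=\C$ and $\Lambda_k=c_k$ for all $k$.
\begin{enumerate}
\item[i)] For all data $c_k,r_k$ admissible in Theorem \ref{block} and all $i\in I$, $j\in J$, some matrix with these data has $|X_{ji}|=r_j/(|c_i-c_j|-r_i)$.
\item[ii)] For all data $c_k,\rho_k,\eta_k$ admissible in Corollary \ref{scaled}, some matrix with these data has $\nu(X)=\e$.
\item[iii)] Let $0<\theta_0<1$, and consider matrices of all sizes with pairwise disjoint discs and $\theta\le\theta_0$. The supremum of the least $\kappa_\infty$ of an eigenvector matrix is $(1+\theta_0)/(1-\theta_0)$. The supremum of the norms of spectral projections is $1/(1-\theta_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In i) and ii) we change $\operatorname{diag}(c_k)$ only in the submatrix with indices $i,j$. Put $\omega=(c_i-c_j)/|c_i-c_j|$.

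i) Set $a_{ii}=c_i-\omega r_i$ and $a_{ji}=\omega r_j$. The vector $e_i+r_j(|c_i-c_j|-r_i)^{-1}e_j$ is an eigenvector with eigenvalue $a_{ii}\in D_i$.

ii) Choose a pair with $t^-_{ji}=\e$, and use the submatrix
\[
\begin{bmatrix}c_i-\omega\rho_i&-\omega\eta_i\\ \omega\eta_j&c_j+\omega\rho_j\end{bmatrix}.
\]
Since $\eta_i\e^2-g_{ji}\e+\eta_j=0$, the vector $e_i+\e e_j$ is an eigenvector with eigenvalue $c_i-\omega(\rho_i+\e\eta_i)$.

iii) The upper bounds have been proved. Fix $m\ge2$ and $0<\tau<\theta_0$. Let $A$ be upper bidiagonal, with $a_{kk}=c_k=\delta^k$ and $a_{k,k+1}=r_k=\tau\delta^k$, and put also $r_m=\tau\delta^m$. For small $\delta>0$ the discs are disjoint, and $\theta\to\tau$ as $\delta\to0$.

Let $F=f(A)$, where $f(c_k)=(-1)^{k-1}$. The first row of a function of a bidiagonal matrix is given by divided differences:
\[
F_{1k}=r_1\cdots r_{k-1}\sum_{h=1}^k\frac{(-1)^{h-1}}{\prod_{l\le k,\ l\ne h}(c_h-c_l)}.
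\]
As $\delta\to0$, the denominator is asymptotic to $(-1)^{h-1}c_1\cdots c_{h-1}c_h^{k-h}$. For $k\ge2$, the terms $h=k$ and $h=k-1$ therefore each contribute $\tau^{k-1}$ in the limit, and the other terms contribute $0$. So the first row of $F$ tends to $(1,2\tau,\dots,2\tau^{m-1})$.

Every eigenvector matrix $S$ satisfies $\kappa_\infty(S)\ge\|F\|_\infty$. Moreover, $(\Id+F)/2$ is a spectral projection whose first row tends to $(1,\tau,\dots,\tau^{m-1})$. Now let $m\to\infty$ and $\tau\to\theta_0$.
\end{proof}

\section{Applications}

Algorithm \ref{alg} is Corollary \ref{scaled} applied to $H=P^{-1}AP$, with $E_k=\C$ and $\Lambda_k=c_k$. The graph of $X$ has the basis $e_i+\sum_jX_{ji}e_j$, and multiplication by $P$ gives the vectors $x_i$. By Proposition \ref{sharp} ii), no smaller $\e$ can be deduced from the numbers $c_k,\rho_k,\eta_k$ alone. The examples below are exact and involve no floating point computation.

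\begin{example}
Let the diagonal entries of $A$ be Gaussian integers, with arbitrary repetitions, and let the off-diagonal absolute row sums be at most $r<1/2$. Group together the indices with equal diagonal entries, and suppose that there are at least two groups. Then $\theta\le r/(1-r)$, so $A$ is block diagonalized with
\[
\kappa_\infty(W)\le\frac1{1-2r}.
\]
The spectral projection of any union of clusters, for example a chessboard pattern, has norm at most $(1-r)/(1-2r)$. The size of $A$ and the Jordan structure of the clusters play no role. At $r=1/2$ the conclusion fails, because $\left[\begin{smallmatrix}0&1/2\\-1/2&1\end{smallmatrix}\right]$ is similar to a Jordan block.
\end{example}

\begin{example}
Let $m\ge4$, and let $A$ be tridiagonal with $a_{kk}=4^k$ and $a_{k,k\pm1}=4^{k-1}$. Let $I$ consist of the odd indices and $J$ of the even ones. The discs with radii $r_k=4^k/2$ are disjoint, and $\theta=4/5$. For every $m$ we therefore get $\|X\|_\infty\le4/5$, spectral projections of norm at most $5$, and an eigenvector matrix with $\kappa_\infty\le9$.

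The eigenvalues are real and alternate between the two groups, so no circle or line separates the groups. Hence the theorems of \cite{ST,STZ} cannot give this splitting, even for a M\"obius transform of $A$. Stewart's condition for the two blocks $I,J$ fails as well, in every $\ell^p$ norm and after every diagonal scaling. Indeed, the separation is at most $a_{22}-a_{11}=12$, while $4\|A_{IJ}\|\,\|A_{JI}\|\ge4a_{34}a_{43}=4096$.
\end{example}

It is natural to ask whether smaller inclusion sets for eigenvalues also localize subspaces. The last example shows that they need not.

\begin{example}
For $L\ge20$ consider
\[
A=\begin{bmatrix}
L&1&0&0&0&0\\
0&1-L&1&0&0&0\\
0&0&-1-L&1&0&0\\
0&0&0&-L&1&0\\
0&0&0&0&L-1&1\\
-4L^2&0&0&0&0&L+1
\end{bmatrix},\qquad p(z)=\prod_{k=1}^6(z-a_{kk}).
\]
The graph of the off-diagonal entries is a single cycle. Brualdi's inclusion set \cite{Br} is $\{z:|p(z)|\le4L^2\}$, and here it coincides with the minimal Gershgorin set \cite{V2}.

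Suppose that $z$ has distance at least $1/2$ from all $a_{kk}$. By symmetry assume that $\operatorname{Re}z\ge0$. The three factors of $p$ with negative $a_{kk}$ have modulus at least $L-1$. The other three have modulus at least $1/2$, and one of them has modulus at least $1$. Hence
\[
|p(z)|\ge(L-1)^3/4>4L^2.
\]
So Brualdi's set lies in the six disjoint open discs of radius $1/2$ about the diagonal entries. Shrinking the off-diagonal entries to zero shows that each disc contains exactly one eigenvalue. For large $L$ this separation survives multiplication of the off-diagonal entries by any fixed factor.

Put $q(z)=(z-L)\big((z+L)^2-1\big)$, so that $p(z)=-q(z)q(-z)$. If $\lambda^2=L^2+1$, then
\[
q(\lambda)=(\lambda-L)\cdot2L(\lambda+L)=2L.
\]
Thus $p(\lambda)=-4L^2$, which is the characteristic equation of $A$. The eigenvalues $\pm\sqrt{L^2+1}$ lie in the discs about $a_{11}$ and $a_{44}$. Their eigenvectors are determined by $x_1=1$ and $x_{k+1}=(\lambda-a_{kk})x_k$, so both have $x_4=q(\lambda)=2L$.

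The difference of these eigenvectors is a nonzero vector of the spectral subspace for $I=\{1,4\}$, and it vanishes on $I$. This subspace is therefore not a graph over $\C^I$, and it lies in no cone $p_J\le t\,p_I$.
\end{example}

Brauer's ovals of Cassini lie between Brualdi's set and the Gershgorin discs. We do not know whether their separation forces the spectral subspaces to be graphs.

\end{document}
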